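# Bayesian nonparametric point estimation: the set of points of rate optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function in a Sobolev ball of order $q$ is observed in Gaussian white noise. We ask at which points a posterior distribution can contract at the pointwise minimax rate. For an arbitrary prior whose posterior is rate optimal in $L^2$, these points are covered by countably many closed sets of finite upper Minkowski content in dimension $2q/(2q+1)$. Outside a set of at most that packing dimension, a logarithmic factor is lost. Conversely, every such countable union is the exact set of optimality of a Gaussian prior that is rate optimal in $L^2$. For Gaussian priors carried by the Sobolev space of order $s$, the sets of optimality are exactly the countable unions of Beurling–Carleson sets of exponent $2(q-s)$. Slower rates are also characterized, and along subsequences the criterion is vanishing Hausdorff measure.

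*Keywords:* Point estimation; Posterior contraction; Gaussian prior; Packing dimension; Beurling–Carleson set

## 1. Introduction

A prior on a regression function yields an inference about each of its values. The accuracy of these inferences is usually studied at one point, or for priors that treat all points alike. This paper is about the *set* of points at which a given prior attains the minimax rate over a ball of the Sobolev space $S_q$. Which sets can occur?

Li and Zhao (2002) found the two extremes. One Gaussian prior, carried by $S_s$ only for $s<q-\frac12$, is optimal at every point, whereas a Gaussian prior carried by $S_q$ is optimal at no point. They also observed, using the trade-off later published by Cai et al. (2007), that the globally optimal Bayes estimators of Zhao (2000) must fail at almost every point.

Later work confirmed this conflict for particular families. Knapik et al. (2011) showed that Gaussian priors with polynomially decaying variances need different tunings for the global and the local problem. Arbel et al. (2013) showed that an adaptive sieve prior loses a power of $n$ at a point. Hoffmann et al. (2015) gave lower bounds for arbitrary priors, but these concern the posterior mass far from the truth. As far as we know, the set of optimal points has not been studied.

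We show that if any prior has a globally rate optimal posterior, then its optimal points have packing dimension at most $2q/(2q+1)$. The precise restriction is in terms of Minkowski content, and Gaussian priors show that it cannot be improved. No such restriction holds for general estimators, which can be altered on any Lebesgue null set without changing their integrated risk. We also determine all the optimal sets of Gaussian priors carried by $S_s$, which fills the range between the two theorems of Li and Zhao.

Two features of the results should be noted. First, for non-Gaussian priors they concern the posterior distribution and make no claim about its mean. For Gaussian priors the two formulations give the same optimal set. Second, the proofs borrow two ideas. The change of measure in Lemma 3.1 is the one behind the constrained risk inequality of Brown and Low (1996). Bounding Hausdorff and packing dimensions by counting large wavelet coefficients is standard in multifractal analysis; see Jaffard (2000) and Bayart and Heurteaux (2019).

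## 2. Preliminaries

On the circle $\mathbb T=\mathbb R/\mathbb Z$ we observe

$$dY=f\,dx+n^{-1/2}\,dW. \tag{1}$$

In any orthonormal basis this is the sequence model used by Li and Zhao. Let $S_t$ be the space with norm $\|f\|_t^2=\sum_{k\in\mathbb Z}(1+|k|)^{2t}|f_k|^2$, where the $f_k$ are the Fourier coefficients, and write $\|\cdot\|=\|\cdot\|_0$. We fix $q>\frac12$, and $\sup_f$ always refers to the ball $\|f\|_q\le1$. All rates are for squared error. The minimax rate is $n^{-2q/(2q+1)}$ in $L^2$, and at a point it is

$$r_n=n^{-(2q-1)/2q}.$$

The letters $c,C$ denote positive constants that may change from line to line.

A prior $\Pi$ is a Borel probability on $C(\mathbb T)$, and $g$ denotes a draw from the prior or the posterior. Put $\mathbb P_f(\cdot)=\mathrm E_f\Pi(\cdot\mid Y)$. The posterior *contracts at $x$ at rate $a_n$* if

$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_f\mathbb P_f\big(|g(x)-f(x)|^2>Ma_n\big)=0. \tag{2}$$

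It *contracts globally* at rate $a_n$ if (2) holds with the loss $\|g-f\|^2$. The *optimal set* $\mathrm{Opt}(\Pi)$ consists of the points at which the posterior contracts at rate $r_n$.

**Gaussian priors.** These are taken to be centered and not to depend on $n$. Since the ball is symmetric, a nonzero mean could only increase the maximal risk. Let $\sum\mu_ke_k(x)e_k(y)$ be the Mercer expansion of the covariance. The Bayes estimator of $f(x)$ is $\int w_{n,x}\,dY$ and the posterior variance is $p_n(x)$, where

$$w_{n,x}=\sum_k\frac{n\mu_k}{1+n\mu_k}e_k(x)e_k,\qquad p_n(x)=\sum_k\frac{\mu_k}{1+n\mu_k}e_k(x)^2. \tag{3}$$

The maximal risk of this estimator is the continuous function

$$R_n(x)=\|\delta_x-w_{n,x}\|_{-q}^2+\|w_{n,x}\|^2/n. \tag{4}$$

A termwise comparison gives $p_n(x)-p_{2n}(x)\le\|w_{n,x}\|^2/n$. Since $p_n(x)\to0$,

$$p_n(x)\le\sum_{i\ge0}\|w_{2^in,x}\|^2/(2^in). \tag{5}$$

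Under $\mathbb P_f$ the variable $g(x)-f(x)$ is normal, and its second moment is the risk at $f$ plus $p_n(x)$. A family of normal variables is tight exactly when its second moments are bounded. Thus, by (5),

$$\mathrm{Opt}(\Pi)=\{x:\sup_nR_n(x)/r_n<\infty\}. \tag{6}$$

This is the criterion of Li and Zhao, and it shows that $\mathrm{Opt}(\Pi)$ is an $F_\sigma$ set. Integrating (5) shows also that a maximal integrated risk $O(n^{-b})$, $b>0$, implies global contraction at that rate.

**Classes of sets.** Let $N_j(F)$ be the largest number of points of $F$ with mutual distances at least $2^{-j}$. Let $\mathcal M_\alpha$ and $\mathcal B_d$ consist of the countable unions of closed sets $F$ satisfying, respectively,

$$\sup_j2^{-j\alpha}N_j(F)<\infty\qquad\text{and}\qquad\sum_j2^{-jd}N_j(F)<\infty .$$

The first condition is finiteness of the upper Minkowski content. The packing dimension $\dim_PE$ is the infimum of the $\alpha$ for which $E$ lies in a member of $\mathcal M_\alpha$.

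For $0<d\le1$ the second condition defines the *Beurling–Carleson sets* of exponent $d$. These are the closed null sets whose complementary arcs have lengths $\ell_i$ with $\sum\ell_i^d<\infty$ if $d<1$, or $\sum\ell_i\log(1/\ell_i)<\infty$ if $d=1$ (Ivrii and Nicolau, 2022, Lemma 3.1). The class $\mathcal B_0$ contains only the empty set, and for $d>1$ the class $\mathcal B_d$ contains every $F_\sigma$ set.

**Wavelets.** Let $\{\psi_\lambda\}$ be a sufficiently smooth periodized Daubechies basis (Meyer, 1992), with the constant function placed at level 0. Write $|\lambda|$ for the level, $x_\lambda\in2^{-|\lambda|}\mathbb Z$ for the location, and $g_\lambda=\langle g,\psi_\lambda\rangle$. Then $|\psi_\lambda|\le C2^{|\lambda|/2}$, and $\psi_\lambda$ vanishes outside the closed arc $I_\lambda$ with center $x_\lambda$ and radius $L2^{-|\lambda|}$, where $L$ is fixed. Moreover,

$$\|g\|_t^2\asymp\sum_\lambda2^{2t|\lambda|}g_\lambda^2,\qquad|t|\le q+1. \tag{7}$$

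A wavelet series with centered normal coefficients of variance $O(2^{-2q|\lambda|})$ converges uniformly almost surely, and so defines a prior.

There is a fixed $j_0$ such that for every $x$ and $j\ge0$ we can choose $\lambda=\lambda(j,x)$ with

$$j\le|\lambda|\le j+j_0,\qquad|\psi_\lambda(x)|\ge c2^{j/2}. \tag{8}$$

To see this, take a smooth bump $b$ of width $2^{-j-m}$ with $b(x)=1$, and expand $1=\sum b_\lambda\psi_\lambda(x)$. By Cauchy–Schwarz and (7), the levels below $j$ contribute $O(2^{-m/2})$ and those above $j+2m$ contribute $O(2^{-m(q-1/2)})$. For a large fixed $m$, the boundedly many remaining nonzero terms sum to at least $\frac12$. Since $|b_\lambda|\le C2^{-j/2}$, (8) follows.

If each $X_j$ is a $2^{-j}$-separated set, then any index equals $\lambda(j,x)$ for boundedly many pairs $(j,x)$ with $x\in X_j$. Hence, for any numbers $b_\lambda\ge0$,

$$\sum_j\sum_{x\in X_j}b_{\lambda(j,x)}\le C\sum_\lambda b_\lambda. \tag{9}$$

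Our test functions are $f_{j,x}=t\psi_{\lambda(j,x)}$, where $t=1/\|\psi_{\lambda(j,x)}\|_q\asymp2^{-qj}$. They lie in the ball, and by (8) we can fix $\kappa>0$ such that

$$f_{j,x}(x)^2>4\kappa2^{-j(2q-1)}\quad\text{for all }j,x. \tag{10}$$

**Two risk bounds.** Suppose that the $g_\lambda$ are independent $N(0,\tau_\lambda^2)$ with $\tau_\lambda^2\le C2^{-2q|\lambda|}$. Then

$$R_n(x)\asymp\sum_\lambda\psi_\lambda(x)^2\,\frac{2^{-2q|\lambda|}+n\tau_\lambda^4}{(1+n\tau_\lambda^2)^2}.$$

The variance part is at most $C\sum_l2^l\min(1/n,2^{-2ql})\le Cr_n$. Suppose further that, for some $a>0$ and $\gamma>q-\frac12$, we have $n\tau_\lambda^2\ge a2^{\gamma(j-|\lambda|)}$ whenever $|\lambda|\le j$ and $x\in I_\lambda$. The bias part is then bounded by a geometric series on each side of level $j$, so

$$R_n(x)\le C_{a,\gamma}\big(r_n+2^{-j(2q-1)}\big). \tag{11}$$

In the other direction, suppose that under a Gaussian prior $g_{\lambda(j,x)}$ is independent of all other coefficients for $j$ in some infinite set. Then

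$$2^{2qj}\operatorname{Var}g_{\lambda(j,x)}\to0\text{ along this set}\quad\Longrightarrow\quad x\notin\mathrm{Opt}(\Pi). \tag{12}$$

Indeed, the bias at $f_{j,x}$ is $-f_{j,x}(x)/(1+n\operatorname{Var}g_{\lambda(j,x)})$. Taking $n=\lceil A2^{2qj}\rceil$ gives $\limsup R_n(x)/r_n\ge4\kappa A^{(2q-1)/2q}$ for every $A$.

## 3. Main results

We consider two requirements on a prior: global contraction at a given rate, and smoothness of its draws. Throughout,

$$\frac{2q}{2q+1}\le\alpha\le1,\qquad a_n=n^{\alpha/(2q)-1},\qquad0\le s\le q,\qquad d=2(q-s).$$

The smallest value of $\alpha$ makes $a_n$ the global minimax rate. We begin by constructing priors with a prescribed optimal set.

**Theorem 3.1.** (a) *For every $E\in\mathcal M_\alpha$ there is a Gaussian prior with $\mathrm{Opt}(\Pi)=E$ whose Bayes estimator has maximal integrated risk $O(a_n)$.*

(b) *For every $E\in\mathcal B_d$ there is a Gaussian prior with $\Pi(S_s)=1$ and $\mathrm{Opt}(\Pi)=E$. It can be chosen so that, at every $x\in E$,*

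$$\lim_{n\to\infty}\frac{R_n(x)}{r_n}=\frac{\pi}{q\sin(\pi/2q)}, \tag{13}$$

*which is the minimax constant among linear estimators.*

**Proof.** (1) For (a), write $E=\bigcup E_m$ with $E_m$ closed and $N_j(E_m)\le A_m2^{j\alpha}$, $A_m\ge1$. Choose $\eta_m>0$ with $\sum A_m\eta_m^{\alpha/2q}\le1$, and put

$$u_\lambda=\sum_m\eta_m1\{I_\lambda\cap E_m\ne\emptyset\}\le1. \tag{14}$$

Take independent coefficients with $\tau_\lambda^2=2^{-2q|\lambda|}(2^{-|\lambda|}+u_\lambda)$. The integrated squared bias is at most

$$C\sup_j2^{-2qj}(1+n2^{-(2q+1)j})^{-2}\le Cn^{-2q/(2q+1)}\le Ca_n.$$

At most $CN_j(E_m)$ arcs of level $j$ meet $E_m$. The integrated variance is therefore at most

$$\sum_\lambda\min(1/n,\tau_\lambda^2)\le Ca_n+\frac Cn\sum_mA_m\sum_j2^{j\alpha}\min(1,n\eta_m2^{-2qj})\le Ca_n,$$

because the inner sum is at most $C(n\eta_m)^{\alpha/2q}$.

If $x\in E_m$, apply (11) with $a=\eta_m$, $\gamma=2q$ and $2^{2qj}\le n<2^{2q(j+1)}$. If $x\notin E$, then $u_{\lambda(j,x)}\to0$ because each $E_m$ is closed, and (12) applies. This proves (a).

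(2) For (b), let $g^*$ be the stationary Gaussian process with Fourier variances $(1+|k|)^{-2q}$. Up to normalization this is the optimal prior of Li and Zhao. Since $\operatorname{Var}\langle g^*,v\rangle=\|v\|_{-q}^2$, the Bayes risk of any linear estimator under this prior equals its maximal risk, a classical identity (cf. Li, 1982). Its Bayes estimator is thus minimax among linear estimators. The kernel $w^*$ of this estimator has Fourier coefficients $\omega_ke^{-2\pi ikx}$, and its maximal risk is $R_n^*$, where

$$\omega_k=\frac n{n+(1+|k|)^{2q}},\qquad R_n^*=\sum_k\frac1{n+(1+|k|)^{2q}}\sim r_n\int_{\mathbb R}\frac{du}{1+|u|^{2q}}.$$

The integral equals the constant in (13).

We keep only the part of $g^*$ near $E$. Write $E=\bigcup E_m$ with $E_m$ closed and increasing, and $\sum_j2^{-jd}N_j(E_m)<\infty$ for each $m$. Choose nondecreasing integers $1\le M_j\le j+1$ that tend to infinity so slowly that $\sum_jM_j2^{-jd}N_j(E_{M_j})<\infty$. Let $\Lambda$ consist of the indices $\lambda$ such that, with $j=|\lambda|$,

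$$\operatorname{dist}(x_\lambda,E_{M_j})\le M_j2^{-j},\quad\text{and no $m$ satisfies }M_j2^{-j}<\operatorname{dist}(x_\lambda,E_m)<2^{-j/2}. \tag{15}$$

Let $Q$ be the projection onto these wavelets. With $Z_\lambda$ i.i.d. $N(0,1)$ and independent of $g^*$, let $\Pi$ be the law of

$$g=Qg^*+\sum_{\lambda\notin\Lambda}2^{-(q+1)|\lambda|}Z_\lambda\psi_\lambda .$$

The set $\Lambda$ has at most $CM_jN_j(E_{M_j})$ members at level $j$, and $\operatorname{Var}g^*_\lambda\asymp2^{-2q|\lambda|}$. Hence $\mathrm E\|g\|_s^2<\infty$.

Let $x\notin E$ and put $\Delta_m=\operatorname{dist}(x,E_m)>0$. If $\inf\Delta_m>0$, then $\lambda(j,x)$ violates the first condition in (15) for all large $j$. If $\Delta_m\to0$, choose $j$ with $2^{-3j/4}\asymp\Delta_m$; then $\lambda(j,x)$ violates the second condition once $m$ is large. In either case (12) gives $x\notin\mathrm{Opt}(\Pi)$.

(3) Now let $x\in E$. It is at positive distance from the finitely many $E_m$ that do not contain it. So for all large $j$,

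$$|\lambda|=j,\quad|x_\lambda-x|\le M_j2^{-j}\quad\Longrightarrow\quad\lambda\in\Lambda. \tag{16}$$

In particular, only finitely many $\lambda\notin\Lambda$ have $\psi_\lambda(x)\neq0$. By independence the Bayes estimator is a sum of two parts. One estimates $(I-Q)f(x)$ with maximal risk $O(1/n)=o(r_n)$. The other estimates $Qf(x)$, and its kernel minimizes

$$J(w)=\|Q\delta_x-w\|_{-q}^2+\|w\|^2/n$$

over the range of $Q$. As before, $J(w)$ is both the Bayes risk and the maximal risk. With $v=\delta_x-w^*$ we have $J(Qw^*)^{1/2}\le(R_n^*)^{1/2}+\|(I-Q)v\|_{-q}$. It thus remains to prove

$$\sum_{\lambda\notin\Lambda}2^{-2q|\lambda|}v_\lambda^2=o(h^{2q-1}),\qquad h=n^{-1/2q}. \tag{17}$$

The formula for $\omega_k$ gives $\|v\|_{-t}^2\le Ch^{2t-1}$ for $\frac12<t<2q+\frac12$. Use this with $t=q\pm\epsilon$ for a small fixed $\epsilon$. It shows that the levels $j$ with $2^jh\notin[1/A,A]$ contribute at most $CA^{-2\epsilon}h^{2q-1}$ to (17).

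By (16), the remaining wavelets in (17) vanish within distance $K_nh$ of $x$, where $K_n\to\infty$ for fixed $A$. By Bessel's inequality they contribute at most

$$C_Ah^{2q}\int_{|y-x|\ge K_nh}w^*(y)^2\,dy\le C_A\frac{h^{2q}}{(K_nh)^2}\sum_k(\omega_{k+1}-\omega_k)^2\le C_A\frac{h^{2q-1}}{K_n^2}.$$

The first inequality uses Parseval's identity for $(1-e^{2\pi i(y-x)})w^*(y)$. The second holds because $(\omega_k)$ has increments $O(h)$ and total variation at most 2. Letting $n\to\infty$ and then $A\to\infty$ proves (17). □

The next theorem shows that no larger sets are possible. Its first part imposes no structure on the prior.

**Theorem 3.2.** (a) *Let $\Pi$ be any prior, possibly depending on $n$, whose posterior contracts globally at rate $a_n$. Then $\mathrm{Opt}(\Pi)$ is contained in a member of $\mathcal M_\alpha$. Moreover, the points at which the posterior contracts at some rate*

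$$o\big((\log n/n)^{(2q-1)/2q}\big) \tag{18}$$

*form a set of packing dimension at most $\alpha$.*

(b) *Let $\Pi$ be a fixed prior with $\Pi(S_s)=1$. Suppose that it is Gaussian with any covariance, or that it has independent wavelet coefficients with any distributions. Then $\mathrm{Opt}(\Pi)$ is contained in a member of $\mathcal B_d$.*

*Consequently, the optimal sets of the Gaussian priors in* (a) *are exactly the members of $\mathcal M_\alpha$, and those of the Gaussian priors in* (b) *are exactly the members of $\mathcal B_d$.*

The proof rests on one lemma. It says that a posterior which responds to a small signal must already be spread out in the direction of that signal when the signal is absent.

**Lemma 3.1.** *Let $\Pi$ be any prior, $\lambda$ any index and $t>0$. Let $D_0,D_1$ be disjoint Borel sets with $\mathbb P_0(D_0^c)\le\frac1{10}$ and $\mathbb P_{t\psi_\lambda}(D_1^c)\le\frac1{10}$. Then*

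$$\mathbb P_0\big(g\in D_0\cup D_1,\ |g_\lambda|>1/(nt)\big)\ge e^{-nt^2}/1600. \tag{19}$$

**Proof.** Let $Y$ be pure noise. Let $P_0$ be the posterior given $Y$, and $P_1$ the posterior after the drift $t\psi_\lambda$ has been added to $Y$. By Bayes' formula, $dP_1/dP_0$ is proportional to $e^{ntg_\lambda}$. For the sets $A_i=D_i\cap\{|g_\lambda|\le1/(nt)\}$ it follows that, almost surely,

$$P_0(A_0)P_1(A_1)\le e^2P_0(A_1)P_1(A_0). \tag{20}$$

Let $\eta$ be the left side of (19). The likelihood ratio of $t\psi_\lambda$ to $0$ has second moment $e^{nt^2}$, so Cauchy–Schwarz gives

$$\mathrm E\big[P_0(A_0^c)+P_1(A_1^c)\big]\le\tfrac15+\eta+e^{nt^2/2}\eta^{1/2}.$$

If (19) fails, the right side is less than $\frac14$. Then with positive probability both $P_0(A_0)$ and $P_1(A_1)$ exceed $\frac34$. Since $A_0$ and $A_1$ are disjoint, (20) yields $9\le e^2$, which is false. □

**Proof of Theorem 3.2.** (1) Call $x$ *$(n,j)$-resolved* if at sample size $n$

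$$\sup_f\mathbb P_f\big(|g(x)-f(x)|^2>\kappa2^{-j(2q-1)}\big)\le\tfrac1{20}.$$

Let $F_m$ be the set of points that are $(\lceil m2^{2qj}\rceil,j)$-resolved for every $j$. By (2), $\mathrm{Opt}(\Pi)\subset\bigcup_mF_m$. Since $N_j(\overline F)\le N_{j+1}(F)$, it suffices to bound $N_j(F_m)$.

(2) In case (a), choose $M$ such that $\sup_f\mathbb P_f(\|g-f\|^2>Ma_n)\le\frac1{20}$ for all large $n$. For such an $n$, let $X$ be a $2^{-j}$-separated set of $(n,j)$-resolved points, and put $z=n2^{-2qj}$. For $x\in X$ take $f_0=0$, $f_1=f_{j,x}$ and

$$D_i=\big\{g:\ |g(x)-f_i(x)|^2\le\kappa2^{-j(2q-1)},\ \|g-f_i\|^2\le Ma_n\big\},\qquad i=0,1.$$

These sets are disjoint by (10). Both lie in $G=\{\|g\|^2\le2Ma_n+Cz/n\}$, which does not depend on $x$. Since $nt^2\asymp z$, Lemma 3.1 gives

$$\int_Gg_{\lambda(j,x)}^2\,d\mathbb P_0\ge\frac{c\,e^{-Cz}}{nz}.$$

Sum over $x\in X$ and apply (9) with $b_\lambda=g_\lambda^2$. Because $na_n=n^{\alpha/2q}\ge1$, we obtain

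$$\#X\le C(Mna_n+z)\,z\,e^{Cz}\le C_M\,n^{\alpha/2q}e^{C_0z}, \tag{21}$$

where $C_0$ depends only on $q$ and the basis. With $n=\lceil m2^{2qj}\rceil$ we have $z\le m+1$. Hence $N_j(F_m)=O(2^{j\alpha})$, which is the first assertion of (a).

(3) Fix $\epsilon>0$ and let $n_j=\lceil\epsilon j2^{2qj}\rceil$, so that $(\log n_j)/n_j=O(2^{-2qj})$. A point at which the posterior contracts at a rate (18) is then $(n_j,j)$-resolved for all large $j$. Let $H_m$ be the set of points that are $(n_j,j)$-resolved for all $j\ge m$. By (21),

$$N_j(H_m)=O\big(j\,2^{j\alpha}e^{C_0\epsilon j}\big).$$

Thus $\bigcup H_m$ lies in a member of $\mathcal M_{\alpha+2C_0\epsilon}$. Letting $\epsilon\to0$ completes the proof of (a).

(4) In case (b), fix $m$ and let $x\in F_m$, $n=\lceil m2^{2qj}\rceil$ and $\lambda=\lambda(j,x)$. Apply Lemma 3.1 to the sets $D_i$ with the restriction on $\|g-f_i\|$ omitted. This gives $\delta>0$, independent of $x$ and $j$, such that

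$$\mathbb P_0\big(|g_\lambda|>\delta2^{-qj}\big)\ge\delta. \tag{22}$$

We shall find summable numbers $b_\lambda\ge0$ with $b_{\lambda(j,x)}\ge c2^{-jd}$ for all $x\in F_m$ and all $j$. Then (9) gives $\sum_j2^{-jd}N_j(F_m)<\infty$, as required.

If $\Pi$ is Gaussian, take $b_\lambda=2^{2s|\lambda|}\operatorname{Var}_\Pi g_\lambda$. These are summable because a Gaussian measure on a Hilbert space has a finite second moment. Under $\mathbb P_0$ the function $g$ is centered Gaussian, with covariance eigenfunctions $e_k$ and eigenvalues

$$\frac{\mu_k}{1+n\mu_k}+\frac{n\mu_k^2}{(1+n\mu_k)^2}\le2\mu_k.$$

So (22) gives $2\operatorname{Var}_\Pi g_\lambda\ge\delta^32^{-2qj}$, which is the required bound.

If the coefficients are independent, take $b_\lambda=\mathrm E_\Pi\min(1,2^{2s|\lambda|}g_\lambda^2)$. These are summable by the three-series theorem. Let $\pi_\lambda$ be the prior probability of the event in (22), and let $\xi=\sqrt n\int\psi_\lambda\,dY$, which is $N(0,1)$ when $f=0$. The posterior odds of that event are at most

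$$\frac{\pi_\lambda}{1-\pi_\lambda}\exp\big\{(|\xi|+\delta\sqrt{m+1})^2/2\big\}.$$

By (22) and bounded convergence, $\pi_\lambda$ is bounded away from zero uniformly in $x$ and $j$. This again gives the required bound.

(5) For a Gaussian prior, $\mathrm{Opt}(\Pi)$ is an $F_\sigma$ set by (6). An $F_\sigma$ subset of a member of $\mathcal M_\alpha$ or $\mathcal B_d$ belongs to the same class. Together with Theorem 3.1 this proves the last assertion. □

**Remark.** The middle-thirds Cantor set is the optimal set of some globally rate optimal posterior if and only if

$$\frac{2q}{2q+1}\ge\frac{\log2}{\log3},\qquad\text{that is,}\qquad q\ge\frac{\log2}{\log(9/4)}\approx0.855.$$

For necessity, note that by Baire's theorem any countable closed cover of the Cantor set has a member containing a scaled copy of it.

Li and Zhao's negative result excludes the optimal rate even along a subsequence. Our last theorem treats subsequences and slower rates together.

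Assume $s>\frac12$ and $q-\frac12\le s\le q$. Let $\phi:(0,1]\to(0,1]$ be continuous and nondecreasing, with $\phi(1)=1$, $\phi(2h)\le C\phi(h)$ and $\phi(h)\le h^d$. Define $h_n$ and the target rate $\rho_n$ by

$$nh_n^{2s}\phi(h_n)=1,\qquad\rho_n=h_n^{2q-1}.$$

Then $\rho_n\ge r_n$, with equality when $\phi(h)=h^d$. Let $\mathcal H^\phi$ denote the Hausdorff measure with gauge $\phi$.

**Theorem 3.3.** *Let $E\subset\mathbb T$.*

(a) *There is a Gaussian prior on $S_s$ with $E=\{x:\limsup_nR_n(x)/\rho_n<\infty\}$ if and only if $E$ is a countable union of closed sets $F$ satisfying $\sum_jN_j(F)\phi(2^{-j})<\infty$.*

(b) *There is a Gaussian prior on $S_s$ with $E\subset\{x:\liminf_nR_n(x)/\rho_n<\infty\}$ if and only if $\mathcal H^\phi(E)=0$.*

A small risk at a single sample size does not control the posterior variance through (5), so a different lemma is needed.

**Lemma 3.2.** *For a Gaussian prior on $S_s$ put $\beta=s-\frac12$, $\sigma_\lambda^2=\operatorname{Var}g_\lambda$ and $b_\lambda=2^{2s|\lambda|}\sigma_\lambda^2$. Let $B_l(x)$ be the sum of the $b_\lambda$ with $|\lambda|=l$ and $x\in I_\lambda$. If $R_n(x)\le\kappa2^{-j(2q-1)}$, then*

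$$\sum_{l\ge j}2^{-\beta(l-j)}B_l(x)\ge c\,2^{2sj}/n.$$

**Proof.** Let $\lambda=\lambda(j,x)$. By (10), the absolute bias at $f_{j,x}$ is less than $|f_{j,x}(x)|/2$. Hence $|\langle w_{n,x},\psi_\lambda\rangle|\ge|\psi_\lambda(x)|/2$. By (8), (3) and Cauchy–Schwarz,

$$c2^j\le\langle w_{n,x},\psi_\lambda\rangle^2\le n^2p_n(x)\sigma_\lambda^2. \tag{23}$$

Put $V=\sum_{|\nu|\ge j}\sigma_\nu|\psi_\nu(x)|$. Then $\sigma_\lambda^2\le C2^{-j}V^2$ by (8). Also, $p_n(x)$ is the minimal Bayes risk. Comparing it with the Bayes risk of $\sum_{|\nu|<j}\psi_\nu(x)\int\psi_\nu\,dY$ gives $p_n(x)\le C2^j/n+V^2$.

With $z=n2^{-j}V^2$, (23) now becomes $c\le z(1+z)$. Therefore $V^2\ge c2^j/n$. On the other hand,

$$V^2\le C\Big(\sum_{l\ge j}2^{-\beta l}B_l(x)^{1/2}\Big)^2\le C2^{-2\beta j}\sum_{l\ge j}2^{-\beta(l-j)}B_l(x).$$

Since $2\beta+1=2s$, the lemma follows. □

**Proof of Theorem 3.3.** (1) We first prove necessity in both parts. Recall that $\sum b_\lambda<\infty$. Fix $m$, and for large $n$ let $j(n)$ be the largest $j$ with $m\rho_n\le\kappa2^{-j(2q-1)}$. Then $2^{-j(n)}\asymp h_n$. Since $1\le h_n/h_{n+1}\le(1+1/n)^{1/2s}$, the sequence $j(n)$ takes every large integer value. By Lemma 3.2 and the doubling property of $\phi$,

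$$R_n(x)\le m\rho_n\quad\Longrightarrow\quad\sum_{l\ge j}2^{-\beta(l-j)}B_l(x)\ge c_m\phi(2^{-j}),\qquad j=j(n). \tag{24}$$

Let $F$ be the closed set on which $R_n\le m\rho_n$ for all $n$. Summing (24) over a $2^{-j}$-separated subset of $F$ gives, for large $j$,

$$N_j(F)\phi(2^{-j})\le C_m\sum_{l\ge j}2^{-\beta(l-j)}\sum_{|\lambda|=l}b_\lambda .$$

The right side is summable in $j$. Taking the union over $m$ proves necessity in (a).

Suppose next that $R_n(x)\le m\rho_n$ for infinitely many $n$. By (24) and the monotonicity of $\phi$, the point $x$ lies in infinitely many of the arcs $I_\lambda$ for which $b_\lambda\ge c_m'\phi(2^{-|\lambda|})$. The sum of $\phi(2^{-|\lambda|})$ over these arcs is finite, so the set of such $x$ is $\mathcal H^\phi$-null. Taking the union over $m$ proves necessity in (b).

(2) For sufficiency in (a), write $E=\bigcup E_m$ with closed sets as in the statement. Define $u_\lambda$ by (14), now choosing $\eta_m>0$ so that

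$$\sum_m\eta_m\Big(1+\sum_jN_j(E_m)\phi(2^{-j})\Big)\le1.$$

Take independent coefficients with $\tau_\lambda^2=2^{-2s|\lambda|}\phi(2^{-|\lambda|})u_\lambda\le2^{-2q|\lambda|}$. This prior is carried by $S_s$.

If $x\in E_m$, then (11) with $a=\eta_m$, $\gamma=2s$ and $2^{-j-1}<h_n\le2^{-j}$ gives $R_n(x)=O(\rho_n)$. If $x\notin E$, then $B_l(x)=o(\phi(2^{-l}))$, and (24) shows that $R_n(x)/\rho_n\to\infty$.

(3) For sufficiency in (b), we may assume that $E$ is nonempty. Choose arcs $J_i$ of lengths $2^{-j_i}$ such that $\sum_i\phi(2^{-j_i})<\infty$ and every point of $E$ lies in infinitely many of them. Fix $\gamma\in(q-\frac12,2s)$. Take independent coefficients with

$$\tau_\lambda^2=\sup\big\{2^{-2sj_i}\phi(2^{-j_i})\,2^{\gamma(j_i-|\lambda|)}:\ j_i\ge|\lambda|,\ J_i\cap I_\lambda\ne\emptyset\big\},$$

where an empty supremum is zero. Then $\tau_\lambda^2\le2^{-2q|\lambda|}$. Each $J_i$ meets boundedly many $I_\lambda$ at each level $l\le j_i$, so

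$$\sum_\lambda2^{2s|\lambda|}\tau_\lambda^2\le C\sum_i\phi(2^{-j_i})\sum_{l\le j_i}2^{-(2s-\gamma)(j_i-l)}<\infty .$$

For $n_i=\lceil2^{2sj_i}/\phi(2^{-j_i})\rceil$ we have $h_{n_i}\asymp2^{-j_i}$. By (11), $R_{n_i}(x)\le C\rho_{n_i}$ for all $x\in J_i$. Since $n_i\to\infty$, this proves (b). □

**Remark.** Take $s=q$ and let $\phi$ be a power. For nonempty $E$, the supremum of the exponents $b$ such that some Gaussian prior on $S_q$ has $R_n(x)=O(n^{-b})$ at every $x\in E$ is

$$\frac{2q-1}{2q+\dim_PE}.$$

If the bound is required only along a subsequence depending on $x$, the Hausdorff dimension of $E$ replaces $\dim_PE$.

For $s=q$ and $\phi\equiv1$ the measure $\mathcal H^\phi$ is counting measure, and part (b) reduces to Theorem 3.2 of Li and Zhao. Their display (19) computes the bias from one diagonal block of $(I+n\Sigma)^{-1}$, where $\Sigma$ is the prior covariance. That is exact for independent Fourier coefficients, but in general the other blocks also contribute. Lemma 3.2 accounts for them, and so confirms their theorem for every covariance.

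## References

Arbel, J., Gayraud, G., Rousseau, J., 2013. Bayesian optimal adaptive estimation using a sieve prior. Scand. J. Statist. 40, 549–570.

Bayart, F., Heurteaux, Y., 2019. Multifractal phenomena and packing dimension. Rev. Mat. Iberoam. 35, 767–804.

Brown, L.D., Low, M.G., 1996. A constrained risk inequality with applications to nonparametric functional estimation. Ann. Statist. 24, 2524–2535.

Cai, T.T., Low, M.G., Zhao, L.H., 2007. Trade-offs between global and local risks in nonparametric function estimation. Bernoulli 13, 1–19.

Hoffmann, M., Rousseau, J., Schmidt-Hieber, J., 2015. On adaptive posterior concentration rates. Ann. Statist. 43, 2259–2295.

Ivrii, O., Nicolau, A., 2022. Beurling–Carleson sets, inner functions and a semi-linear equation. arXiv:2210.01270.

Jaffard, S., 2000. On the Frisch–Parisi conjecture. J. Math. Pures Appl. 79, 525–552.

Knapik, B.T., van der Vaart, A.W., van Zanten, J.H., 2011. Bayesian inverse problems with Gaussian priors. Ann. Statist. 39, 2626–2657.

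Li, K.-C., 1982. Minimaxity of the method of regularization on stochastic processes. Ann. Statist. 10, 937–942.

Li, X., Zhao, L.H., 2002. Bayesian nonparametric point estimation under a conjugate prior. Statist. Probab. Lett. 58, 23–30.

Meyer, Y., 1992. Wavelets and Operators. Cambridge University Press, Cambridge.

Zhao, L.H., 2000. Bayesian aspects of some nonparametric problems. Ann. Statist. 28, 532–552.
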